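\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{An exact dimension-free threshold for fixed-time cluster synchronization of directed networks via pinning control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the signed-power pinning protocol of Liu and Chen achieves fixed-time cluster synchronization. Their criterion is only sufficient, needs symmetric coupling, and becomes more restrictive as the node dimension $n$ grows. Here the network may be directed, with nonnegative weights inside the clusters and zero row sums between them. A number $\delta^*$, determined by the coupling, is shown to be the exact threshold for the QUAD constant $\delta$ of the nodes when all dimensions are admitted. If $\delta<\delta^*$, synchronization occurs in every dimension, with a settling time bound that grows like $\ln n$. If $\delta>\delta^*$, some Lipschitz QUAD dynamics in some dimension has an unsynchronized equilibrium. The threshold is bounded explicitly for undirected clusters and computed for acyclic networks. It can vanish for all gains on a strongly connected, balanced graph. Nevertheless, explicit gains work whenever every node is reachable from a pinned node in both coupling graphs, provided that the dynamics is Lipschitz or that the componentwise power is replaced by a radial one.
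\end{abstract}

\section{Introduction}
In cluster synchronization, the nodes of a network
\begin{align*}
\dot x_i(t)=f(x_i(t))+u_i(t),\qquad x_i\in\R^n,\quad i=1,\dots,N,
\end{align*}
are divided into groups, and each group has to follow its own solution of $\dot s=f(s)$. Under pinning control only a few nodes see these targets, and the others rely on their neighbours. The usual hypothesis on $f$ is the QUAD condition
\begin{align}\label{QU}
(x-y)^T(f(x)-f(y))\le\delta\|x-y\|^2,\qquad x,y\in\R^n,
\end{align}
where $\delta>0$ and $\|\cdot\|$ is the Euclidean norm. For linear coupling on a strongly connected graph, one controller and a large gain give complete synchronization \cite{CLL07}. A cluster version for directed graphs is in \cite{LC11}.

\emph{(Finite-time vs Fixed-time)} Linear coupling converges only asymptotically. A power $p<1$ of the error gives convergence in finite time \cite{BB00}, and a second power $q>1$ bounds this time uniformly in the initial state \cite{P12}. Liu and Chen \cite{LC15}, see also \cite{LC18}, built a pinning protocol for cluster synchronization on the coupling
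\begin{align}\label{edge}
\alpha\sum_j a_{ij}\sig^p(x_j-x_i)+\beta\sum_j b_{ij}\sig^q(x_j-x_i),
\end{align}
where $\sig^p$ applies $v\mapsto\mathrm{sign}(v)|v|^p$ to each component. For symmetric weights, their main theorem rests on an inequality
\begin{align}\label{old}
\dot V\le2\delta V-aV^{\frac{1+p}2}-bV^{\frac{1+q}2}
\end{align}
and requires $\min\{a,b\}>2\delta$, where $b$ decreases with $n$. The analysis of such scalar inequalities has since been refined: \cite{AL19a} found the least settling time bound in the absence of the linear term, and \cite{HHJ21} gave weaker stability conditions and sharper estimates. Pinning protocols built on the graph $(p+1)$-Laplacian were studied in \cite{SLS19}, and further sufficient criteria for fixed-time cluster synchronization appear in \cite{JQCL21,ZZKS21}.

\emph{(Undirected vs Directed)} The directed case was posed as an open problem in \cite{LC15}. The standard estimate of (\ref{edge}) pairs the two directions of each edge, so it needs symmetry or detailed balance \cite{WX10}. One way around this is to use a protocol of the form
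\begin{align*}
u_i=g\Big(\sum_j a_{ij}(x_j-x_i)\Big),
\end{align*}
as in \cite{WX10,GG18} for integrators. Fixed-time consensus under directed and intermittent communication is treated in \cite{WWS17}, and a fixed-time observer on general directed graphs in \cite{CLZF26}. For unknown nonlinear dynamics, \cite{CR14} proves finite-time consensus on switching graphs with directed spanning trees.

\textbf{As far as we know, no earlier work gives an exact condition for the protocol of \cite{LC15} under (\ref{QU}), or decides whether large gains suffice on strongly connected directed graphs.} We prove the following.
\begin{enumerate}
\item There is a threshold $\delta^*$, given by a variational formula. Below it, all QUAD dynamics in all dimensions synchronize in fixed time. Above it, some QUAD dynamics in some dimension does not even synchronize asymptotically (Theorem \ref{main}).
\item Spanning trees from the pinned nodes in both coupling graphs, together with explicit large gains, suffice if $f$ is Lipschitz. They suffice under (\ref{QU}) alone if $\sig$ is replaced by a radial power (Theorem \ref{rooted}).
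\item For the original protocol under (\ref{QU}) alone, strong connectivity does not suffice. For each $p\in(0,1)$ there is a strongly connected graph with $\delta^*=0$ for all gains (Theorem \ref{torus}).
\end{enumerate}

Section \ref{pre} contains the model and the lemmas, and Section \ref{res} the theorems and their proofs. Section \ref{num} evaluates the criteria on two examples, and Section \ref{con} lists the remaining questions.

\section{Preliminaries}\label{pre}
Throughout, $0<p<1<q$ and
\begin{align*}
\theta=\frac{q-1}{q-p},\qquad c_\theta=\theta^{-\theta}(1-\theta)^{\theta-1}\in(1,2],\qquad
\tau=\frac{\pi}{(q-p)\sin\pi\theta}.
\end{align*}

\begin{lemma}\label{scalar}
For real $a,b$, the infimum of $ar^{p-1}+br^{q-1}$ over $r>0$ is positive if and only if $a>0$ and $b>0$. In that case
\begin{align*}
\min_{r>0}\,(ar^{p-1}+br^{q-1})=c_\theta a^\theta b^{1-\theta},\qquad
\int_0^\infty\frac{dr}{ar^p+br^q}=\frac{\tau}{a^\theta b^{1-\theta}}.
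\end{align*}
\end{lemma}
\begin{IEEEproof}
If $a\le0$, let $r\to0$; if $b\le0$, let $r\to\infty$. The minimum is given by the weighted AM--GM inequality, since $p\theta+q(1-\theta)=1$. The substitution $v=br^{q-p}/a$ turns the integral into Euler's beta integral, as in \cite{AL19a}.
\end{IEEEproof}

The next lemma is the usual separation of variables, compare \cite{BB00,P12}.

\begin{lemma}\label{time}
Let $R$ be piecewise continuous on $(0,\infty)$ and locally bounded below by positive constants. Let $V(t)\ge0$ be locally Lipschitz, with $\dot V\le-R(V)$ for almost every $t$ with $V(t)>0$. Then $V$ is nonincreasing, and $V(t)=0$ for $t\ge\int_0^\infty dv/R(v)$.
\end{lemma}

\begin{lemma}\label{kirs}(See \cite{K34})
An $M$-Lipschitz map from a subset of Euclidean $\R^n$ to Euclidean $\R^n$ has an $M$-Lipschitz extension to all of $\R^n$.
\end{lemma}

Let $\C_1,\dots,\C_m$ be a partition of $\{1,\dots,N\}$, and let the targets $s_1,\dots,s_m$ solve $\dot s_k=f(s_k)$. For $i\in\C_k$ the protocol is
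\begin{align}\label{M}
\dot x_i=f(x_i)&+\alpha\Big[\sum_{j\in\C_k}a_{ij}\sig^p(x_j-x_i)+a_{i0}\sig^p(s_k-x_i)\Big]
+\sum_{k'\ne k}\sig^p\Big(\sum_{j\in\C_{k'}}a_{ij}(x_j-x_i)\Big)\nonumber\\
&+\beta\Big[\sum_{j\in\C_k}b_{ij}\sig^q(x_j-x_i)+b_{i0}\sig^q(s_k-x_i)\Big]
+\sum_{k'\ne k}\sig^q\Big(\sum_{j\in\C_{k'}}b_{ij}(x_j-x_i)\Big),
\end{align}
with $\alpha,\beta>0$. The diagonal entries play no role, and we set $a_{ii}=b_{ii}=0$. Write $\C_k^0=\C_k\cup\{0\}$. The standing assumption on $A=(a_{ij})$ and $B=(b_{ij})$ is that, for $i\in\C_k$,
\begin{align}\label{stand}
a_{ij},b_{ij}\ge0\quad(j\in\C_k^0),\qquad
\sum_{j\in\C_{k'}}a_{ij}=\sum_{j\in\C_{k'}}b_{ij}=0\quad(k'\ne k).
\end{align}
In \cite{LC15}, $A$ and $B$ are also symmetric with connected clusters. The first node of each cluster has $a_{i0}=\epsilon_1/\alpha$ and $b_{i0}=\epsilon_2/\beta$, and the other nodes are not pinned.

We always take $f$ continuous, and write $f\in\mathrm{QUAD}(\delta)$ if (\ref{QU}) holds. Then the targets exist for all $t\ge0$ and (\ref{M}) has local solutions. Their uniqueness is not needed.

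\begin{definition}
The network achieves \emph{fixed-time cluster synchronization} within time $T$ if, for all targets and initial values, every solution extends to $[0,\infty)$ and satisfies $x_i(t)=s_k(t)$ for all $k$, $i\in\C_k$ and $t\ge T$.
\end{definition}

For $i\in\C_k$ put $e_i=x_i-s_k$ and $\tilde f_i=f(x_i)-f(s_k)$, and put $e_0=0$. Let $e^l=(e_1^l,\dots,e_N^l)^T$ collect the $l$-th components. By (\ref{stand}),
\begin{align}\label{E}
\dot e_i^l=\tilde f_i^l+F_i(e^l),\qquad F=F^p+F^q:\R^N\to\R^N,
\end{align}
where, with $z_0=0$,
\begin{align*}
F_i^p(z)=\alpha\sum_{j\in\C_k^0}a_{ij}\sig^p(z_j-z_i)+\sum_{k'\ne k}\sig^p\Big(\sum_{j\in\C_{k'}}a_{ij}z_j\Big),
\end{align*}
and $F^q$ is defined likewise from $\beta,B,q$. These maps are continuous, are homogeneous of degrees $p$ and $q$, and do not depend on $n$.

\begin{definition}
Let $\Psi$ consist of the linear forms $z\mapsto z_i$, $1\le i\le N$, and $z\mapsto z_i-z_j$, where $i<j$ lie in the same cluster. Let $\K$ be the cone of symmetric matrices $P$ with
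\begin{align*}
z^TPz=\sum_{\psi\in\Psi}w_\psi\psi(z)^2\qquad\text{for some weights } w_\psi\ge0.
\end{align*}
For $P\in\K$ and $\nu\in\{p,q\}$, put $D_\nu^P(z)=-z^TPF^\nu(z)$.
\end{definition}

\begin{definition}
$A$ is \emph{rooted} if for each node $i$ there are nodes $i=i_1,\dots,i_h$ in its cluster such that $a_{i_1i_2},\dots,a_{i_{h-1}i_h}$ and $a_{i_h0}$ are positive. The same term is used for $B$.
\end{definition}

\section{Main results}\label{res}
\subsection{Cluster synchronization with $m\ge1$: the exact threshold}
For positive definite $P\in\K$ define
\begin{align*}
\gamma(P)=\inf_{z\ne0}\frac{-z^TPF(z)}{z^TPz},\qquad
\lambda_\nu(P)=\min_{z^TPz=1}D_\nu^P(z),\quad\nu\in\{p,q\}.
\end{align*}
If $z^TPz=1$, the quotient at $rz$ equals $r^{p-1}D_p^P(z)+r^{q-1}D_q^P(z)$. By Lemma \ref{scalar} and compactness, $\gamma(P)>0$ if and only if $\lambda_p(P)>0$ and $\lambda_q(P)>0$. In that case
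\begin{align}\label{gam}
\gamma(P)=c_\theta\min_{z^TPz=1}D_p^P(z)^\theta D_q^P(z)^{1-\theta}\ge c_\theta\Lambda(P),
\qquad \Lambda(P):=\lambda_p(P)^\theta\lambda_q(P)^{1-\theta}.
\end{align}
The threshold is
\begin{align}\label{star}
\delta^*=\max\Big\{0,\ \sup_{P\in\K,\ P\succ0}\gamma(P)\Big\}.
\end{align}

\begin{theorem}\label{main}
Consider the network (\ref{M}) under (\ref{stand}), and let $\delta>0$.
\begin{enumerate}
\item Suppose $\delta<\delta^*$, and take any positive definite $P\in\K$ with $\gamma=\gamma(P)>\delta$. For every $n$ and every $f\in\mathrm{QUAD}(\delta)$ on $\R^n$, fixed-time cluster synchronization is achieved within
\begin{align}\label{T}
T_{\max}=\frac{\gamma}{\gamma-\delta}\cdot\frac{\tau}{\Lambda(P)}+\frac{\ln n}{2(\gamma-\delta)}.
\end{align}
\item Suppose $\delta>\delta^*$. Then there are a dimension $n$, a globally Lipschitz $f\in\mathrm{QUAD}(\delta)$ on $\R^n$, and distinct constant targets, such that (\ref{M}) has an equilibrium with nonzero error.
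\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of 1)]
Take the Lyapunov function
\begin{align*}
V=\sum_{l=1}^nv_l=\sum_{\psi\in\Psi}w_\psi\|\psi(e)\|^2,\qquad v_l=(e^l)^TPe^l,
\end{align*}
where $\psi(e)=(\psi(e^1),\dots,\psi(e^n))^T$. The pair $(\psi(e),\psi(\tilde f))$ is either $(x_i-s_k,\,f(x_i)-f(s_k))$ or $(x_i-x_j,\,f(x_i)-f(x_j))$, so (\ref{QU}) applies to each term. Put $S=-\sum_l(e^l)^TPF(e^l)$. Then $S\ge\gamma V$, and (\ref{E}) gives
\begin{align}\label{dV}
\dot V\le2\delta V-2S\le-2(1-\delta/\gamma)S.
\end{align}
In particular the errors stay bounded, so the solutions are global.

By homogeneity, $S\ge\sum_l\rho(v_l)$, where $\rho(v)=\lambda_pv^{\frac{1+p}2}+\lambda_qv^{\frac{1+q}2}$. The function $\rho(v)/v$ decreases up to a point $v_*>0$ and then increases. If $0<V\le v_*$, then $\rho(v_l)\ge v_l\rho(V)/V$ for each $l$, and hence $S\ge\rho(V)$.

For $v\ge v_*$ we have $(q-1)\lambda_qv^{\frac{q-1}2}\ge(1-p)\lambda_pv^{\frac{p-1}2}$, so
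\begin{align*}
4v\rho''(v)=(1+q)(q-1)\lambda_qv^{\frac{q-1}2}-(1+p)(1-p)\lambda_pv^{\frac{p-1}2}>0.
\end{align*}
Also $\rho'(v_*)=\rho(v_*)/v_*$. Thus the function equal to $v\rho(v_*)/v_*$ on $[0,v_*]$ and to $\rho$ on $[v_*,\infty)$ is a convex minorant of $\rho$. Jensen's inequality gives $S\ge n\rho(V/n)$ when $V\ge nv_*$.

For $v_*<V<nv_*$ we use $S\ge\gamma V$. By (\ref{dV}) and Lemma \ref{time}, $V$ vanishes after the time
\begin{align*}
\frac{\gamma}{\gamma-\delta}\bigg[\int_0^{v_*}\frac{dv}{2\rho(v)}+\int_{v_*}^{nv_*}\frac{dv}{2\gamma v}+\int_{nv_*}^\infty\frac{dv}{2n\rho(v/n)}\bigg]
=\frac{\gamma}{\gamma-\delta}\bigg[\int_0^\infty\frac{dv}{2\rho(v)}+\frac{\ln n}{2\gamma}\bigg].
\end{align*}
With $v=r^2$, Lemma \ref{scalar} shows that this is (\ref{T}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of 2)]
A direct separation argument could produce a singular matrix $P$, which (\ref{star}) does not admit. We therefore first pass to a suitable invariant subspace.

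\emph{Step 1: choice of the subspace.} Fix $\delta_0\in(\delta^*,\delta)$, and put $H_P(z)=-z^TP(F(z)+\delta_0z)$. Call a linear subspace $W\subset\R^N$ \emph{invariant} if $F(W)\subset W$. Call it \emph{good} if there are $P\in\K$ and $c>0$ with
\begin{align*}
H_P(z)\ge c\,(\|z\|^{1+p}+\|z\|^{1+q})\qquad\text{for all } z\in W.
\end{align*}
The space $\{0\}$ is good. The invariant space $\R^N$ is not good: otherwise $P$ would be nonsingular and $\gamma(P)\ge\delta_0>\delta^*$. Let $W$ have the least dimension among the invariant subspaces that are not good. Let $\Psi_W$ be the set of forms in $\Psi$ that do not vanish identically on $W$. It is nonempty because $W\ne\{0\}$.

\emph{Step 2: there are no weights $w_\psi\ge0$, $\psi\in\Psi_W$, not all zero, whose matrix $Q\in\K$ satisfies}
\begin{align}\label{Q}
z^TQ(F(z)+\delta z)\le0\qquad\text{for all } z\in W.
\end{align}
Suppose that such a $Q$ exists. Then $W'=W\cap\ker Q$ is a proper subspace of $W$. Let $z\in W'$ and $y=F(z)\in W$. Apply (\ref{Q}) to $z+\varepsilon y$, divide by $\varepsilon>0$ and let $\varepsilon\to0$. This gives $y^TQy\le0$, so $y\in W'$. Hence $W'$ is invariant. By minimality it is good, with some matrix $P'\in\K$.

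For $P\in\K$ and unit vectors $u\in W$, consider
\begin{align*}
h_P(u,r)=\frac{H_P(ru)}{r^{1+p}+r^{1+q}}
=\frac{r^{p-1}D_p^P(u)+r^{q-1}D_q^P(u)-\delta_0u^TPu}{r^{p-1}+r^{q-1}}.
\end{align*}
This function is linear in $P$. It extends continuously to the compact set $X=\{u\in W:\|u\|=1\}\times[0,\infty]$, with the values $D_p^P(u)$ at $r=0$ and $D_q^P(u)$ at $r=\infty$.

If $u\in W'$, then $h_Q(u,r)=0$ and $h_{P'}(u,r)>0$ for all $r\in[0,\infty]$. If $u\notin W'$, then (\ref{Q}) gives
\begin{align*}
r^{p-1}D_p^Q(u)+r^{q-1}D_q^Q(u)\ge\delta\,u^TQu>0\qquad(r>0).
\end{align*}
By Lemma \ref{scalar}, both $D_p^Q(u)$ and $D_q^Q(u)$ are positive, and so
\begin{align*}
h_Q(u,r)\ge(1-\delta_0/\delta)\min\{D_p^Q(u),D_q^Q(u)\}>0,\qquad r\in[0,\infty].
\end{align*}
Thus $h_Q\ge0$ on $X$, and $h_Q>0$ on the compact set where $h_{P'}\le0$. For large $M$, the function $h_{P'+MQ}$ is therefore positive on $X$ and has a positive minimum. So $W$ is good, a contradiction.

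\emph{Step 3: separation.} For $z\in W$ let
\begin{align*}
g(z)=\big(\psi(z)\,\psi(F(z)+\delta z)\big)_{\psi\in\Psi_W}.
\end{align*}
Suppose that the convex cone generated by $g(W)$ misses the open positive orthant. A separating hyperplane then gives a nonzero $w\ge0$ with $w^Tg(z)\le0$ on $W$, which Step 2 excludes. Hence some finite positive combination of vectors $g(z)$ has only positive entries. We may take its coefficients rational, and then integer. Listing the points with multiplicity, we obtain $z^1,\dots,z^n\in W$ such that all entries of $\sum_{l=1}^ng(z^l)$ are positive. This defines $n$.

Put $e_i=(z_i^1,\dots,z_i^n)^T$, $u_i=(F_i(z^1),\dots,F_i(z^n))^T$ and $e_0=u_0=0$. Not all $e_i$ vanish. A form outside $\Psi_W$ annihilates every $z^l$ and, by invariance, every $F(z^l)$. So for $i,j\in\C_k^0$,
\begin{align}\label{alt}
\text{either}\quad(e_i,u_i)=(e_j,u_j)\quad\text{or}\quad-(e_i-e_j)^T(u_i-u_j)<\delta\|e_i-e_j\|^2.
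\end{align}
The second case forces $e_i\ne e_j$.

\emph{Step 4: construction of $f$.} Let $s_k=kR\,(1,\dots,1)^T$, and prescribe
\begin{align*}
f(s_k+e_i)=-u_i,\qquad i\in\C_k^0,\quad k=1,\dots,m.
\end{align*}
As $R\to\infty$, the distances between points of different clusters tend to infinity, while the prescribed values do not change. Together with (\ref{alt}), this shows that for large $R$ the map $f$ is well defined on this finite set and satisfies (\ref{QU}) strictly at distinct points.

Put $\varphi(y)=\delta y-f(y)$. Since the set is finite, there is $M>0$ such that on it
\begin{align*}
\|\varphi(y)-\varphi(y')\|^2\le2M(y-y')^T(\varphi(y)-\varphi(y')).
\end{align*}
Expanding the square shows that $y\mapsto\varphi(y)-My$ is $M$-Lipschitz there. Let $\Phi$ be an extension given by Lemma \ref{kirs}, and set $f(y)=(\delta-M)y-\Phi(y)$ on $\R^n$. This function has the prescribed values, is globally Lipschitz, and satisfies (\ref{QU}). Finally $f(s_k)=0$, and by (\ref{E}) the point $x_i=s_k+e_i$ is an equilibrium of (\ref{M}).
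\end{IEEEproof}

\begin{remark}
Several tools in this proof are classical. Matrices like those in $\K$ are known as multipliers for repeated monotone nonlinearities \cite{KS02}. The choice $P'+MQ$ is the argument of Finsler's lemma. Convexifying by taking several copies is familiar from lossless forms of the S-procedure. Step 4 uses Minty's correspondence between monotone and nonexpansive maps \cite{M62}, which also serves to build worst-case operators in \cite{RTBG20}.
\end{remark}

\begin{remark}\label{compare}
The argument of \cite{LC15} corresponds to $P=I$ and $V=\frac12\|e\|^2$. It obtains (\ref{old}) from the estimates $\sum_lD_p^I(e^l)\ge aV^{\frac{1+p}2}$ and $\sum_lD_q^I(e^l)\ge bV^{\frac{1+q}2}$. For any positive $a,b$ for which these hold, taking a single nonzero $e^l$ gives $\Lambda(I)\ge\frac12a^\theta b^{1-\theta}$. Theorem \ref{main} thus weakens $\min\{a,b\}>2\delta$ to
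\begin{align*}
c_\theta a^\theta b^{1-\theta}>2\delta,
\end{align*}
and the constants for $n=1$ may be used in every dimension. We note that the value of $b$ printed in \cite{LC15} implicitly uses $|\sum_{j\in\C_{k'}}y_j|^q\le\sum_{j\in\C_{k'}}|y_j|^q$, which needs a factor $|\C_{k'}|^{q-1}$ on the right. The constants below are derived independently.
\end{remark}

Suppose now that $A$ and $B$ are symmetric inside each cluster. Let $a_\psi=a_{ij}$ for $\psi(z)=z_i-z_j$ and $a_\psi=a_{i0}$ for $\psi(z)=z_i$, and define $b_\psi$ likewise. Let $\mu_1$ and $\mu_2$ be the least eigenvalues of the quadratic forms $\sum_\psi a_\psi^{2/(1+p)}\psi(z)^2$ and $\sum_\psi b_\psi^{2/(1+q)}\psi(z)^2$. Let $E$ be the number of nonzero $b_\psi$, and let $\sigma_1,\sigma_2\ge0$ be given by
\begin{align*}
\sigma_1^2=\sum_k\sum_{i\in\C_k}\bigg[\sum_{k'\ne k}\Big(\sum_{j\in\C_{k'}}a_{ij}^2\Big)^{p/2}\bigg]^2,\qquad
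\sigma_2^2=\sum_k\sum_{i\in\C_k}\bigg[\sum_{k'\ne k}\Big(\sum_{j\in\C_{k'}}b_{ij}^2\Big)^{q/2}\bigg]^2.
\end{align*}

\begin{corollary}\label{sym}(Undirected clusters)
Let $A$ and $B$ be rooted and symmetric inside each cluster. Suppose that
\begin{align*}
\hat\alpha=\alpha\mu_1^{\frac{1+p}2}-\sigma_1>0,\qquad
\hat\beta=\beta E^{\frac{1-q}2}\mu_2^{\frac{1+q}2}-\sigma_2>0,
\end{align*}
and put $\hat\Lambda=\hat\alpha^\theta\hat\beta^{1-\theta}$. Then $\delta^*\ge c_\theta\hat\Lambda$. For $\delta<c_\theta\hat\Lambda$, the bound (\ref{T}) holds with $\hat\Lambda$ and $c_\theta\hat\Lambda$ in place of $\Lambda(P)$ and $\gamma$.
\end{corollary}
\begin{IEEEproof}
Let $\|z\|=1$. Pair the two directions of each edge, and apply the Cauchy--Schwarz inequality twice to the terms between clusters. This gives
\begin{align*}
D_p^I(z)\ge\alpha\sum_\psi a_\psi|\psi(z)|^{1+p}-\sigma_1,\qquad
D_q^I(z)\ge\beta\sum_\psi b_\psi|\psi(z)|^{1+q}-\sigma_2.
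\end{align*}
Every vector $y$ satisfies $\sum|y_j|^{1+p}\ge\|y\|^{1+p}$, and every $y\in\R^E$ satisfies $\sum|y_j|^{1+q}\ge E^{\frac{1-q}2}\|y\|^{1+q}$. Hence $\lambda_p(I)\ge\hat\alpha$ and $\lambda_q(I)\ge\hat\beta$. Now use (\ref{gam}) and the fact that (\ref{T}) decreases in $\gamma$ and $\Lambda$.
\end{IEEEproof}

For $i\in\C_k$ write $d_i^A=\sum_{j\in\C_k^0}a_{ij}$ and $d_i^B=\sum_{j\in\C_k^0}b_{ij}$.

\begin{corollary}\label{acy}(Acyclic networks)
Suppose that $a_{ij}=b_{ij}=0$ for $j>i$, and that all $d_i^A,d_i^B$ are positive. Then, however strong the coupling between clusters is,
\begin{align*}
\delta^*=c_\theta\min_i\,(\alpha d_i^A)^\theta(\beta d_i^B)^{1-\theta}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Call the right side $\hat\delta$. If $z_j=0$ for all $j<i$, then $F_i(z)=-\alpha d_i^A\sig^p(z_i)-\beta d_i^B\sig^q(z_i)$. For $\delta>\delta^*$, take the equilibrium of Theorem \ref{main} and the first $i$ with $e_i\ne0$. By Lemma \ref{scalar},
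\begin{align*}
\delta\|e_i\|^2\ge e_i^T\tilde f_i=-\sum_le_i^lF_i(e^l)\ge\hat\delta\|e_i\|^2.
\end{align*}
Hence $\delta^*\ge\hat\delta$. Conversely, take $n=1$, $f(x)=\hat\delta x$ and a minimizing index $i$. There is a solution with $e_j\equiv0$ for $j<i$ and with $e_i$ constantly equal to the minimizing $r>0$ of Lemma \ref{scalar}. By part 1) of the theorem, $\hat\delta\ge\delta^*$.
\end{IEEEproof}

\subsection{Cluster synchronization on all rooted networks}
We next give explicit gains for arbitrary rooted $A$ and $B$, which need not share any edge. Let $\rad^\nu(x)=\|x\|^{\nu-1}x$, with $\rad^\nu(0)=0$, be the usual radial power. We consider two settings.
\begin{enumerate}
\item[(L)] The protocol is (\ref{M}), and $f^l(x)-f^l(y)\le\delta\|x-y\|_\infty$ whenever $x^l\ge y^l$, for each $l$.
\item[(R)] The protocol is (\ref{M}) with $\rad$ in place of $\sig$, and $f\in\mathrm{QUAD}(\delta)$.
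\end{enumerate}
Every globally Lipschitz $f$ satisfies the condition in (L) for some $\delta$. This condition implies $f\in\mathrm{QUAD}(\delta\sqrt n)$, so the targets are global in both settings.

Let $\underline a$ be the least positive number among the $a_{ij},b_{ij}$ with $i\in\C_k$, $j\in\C_k^0$, $1\le k\le m$. Let $d=\max_i\max\{d_i^A,d_i^B\}$ and $K=2^{q+3}d/\underline a$. Starting from $c_N=1$ and $\eta_N=\frac12$, define for $j=N-1,\dots,1$
\begin{align*}
\eta_j=\min\big\{\eta_{j+1}/2,\ (2^qKNc_{j+1})^{-1/p}\big\},\qquad c_j=Kc_{j+1}\eta_j^{-q}.
\end{align*}
Then $c_j\ge2c_{j+1}$ and $\sum_j\eta_j<1$. Finally put $C=\sum_jc_j$ and
\begin{align*}
\tilde\alpha=\frac{\alpha\underline a}{2^{q+2}C}-\max_{k,\,i\in\C_k}\sum_{k'\ne k}\Big(\sum_{j\in\C_{k'}}|a_{ij}|\Big)^p,\qquad
\tilde\beta=\frac{\beta\underline a}{2^{q+2}C}-\max_{k,\,i\in\C_k}\sum_{k'\ne k}\Big(\sum_{j\in\C_{k'}}|b_{ij}|\Big)^q.
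\end{align*}

\begin{theorem}\label{rooted}
Let $A$ and $B$ satisfy (\ref{stand}) and be rooted, and assume (L) or (R). If $\tilde\alpha>0$, $\tilde\beta>0$ and $c_\theta\tilde\alpha^\theta\tilde\beta^{1-\theta}>2\delta$, then fixed-time cluster synchronization is achieved within
\begin{align*}
T_{\max}=\frac{c_\theta\tau}{c_\theta\tilde\alpha^\theta\tilde\beta^{1-\theta}-2\delta}.
\end{align*}
For fixed $A$, $B$ and $\delta$, these conditions hold for all large $\alpha$ and $\beta$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: an estimate for ordered errors.} Let $e\ne0$, and relabel the nodes so that the numbers $y_i=\|e_i\|$ satisfy $y_1\ge\dots\ge y_N$. Choose unit vectors $\xi_i$ with $\xi_i^Te_i=y_i$. We claim that for $\nu\in\{p,q\}$,
\begin{align}\label{ord}
\sum_k\sum_{i\in\C_k}c_i\sum_{j\in\C_k^0}a_{ij}\,\xi_i^T\rad^\nu(e_j-e_i)\le-2^{-q-2}\underline a\,y_1^\nu,
\end{align}
and that the same holds for $B$.

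By homogeneity assume $y_1=1$, and put $y_0=y_{N+1}=0$. We have $\xi_i^T(e_j-e_i)\le y_j-y_i$, as well as $|y_j-y_i|\le\|e_j-e_i\|\le2$ and $|y_j-y_i|\le1$. For both values of $\nu$ it follows that
\begin{align*}
\xi_i^T\rad^\nu(e_j-e_i)\le
\begin{cases}2^{q-1}(y_j-y_i)^p,&y_j\ge y_i,\\ -\frac12(y_i-y_j)^q,&y_j\le y_i.\end{cases}
\end{align*}

The gaps $y_h-y_{h+1}$, $1\le h\le N$, sum to $1$. So there is a first $h$ with $y_h-y_{h+1}\ge\eta_h$. Put $Z=c_h\eta_h^q$, and note that $Z\ge2^{-q}$. Since $A$ is rooted, the sum (\ref{ord}) contains a term with $a_{ij}>0$, $i\le h$, and either $j>h$ or $j=0$. This term is at most $-\underline aZ/2$.

It remains to bound the positive terms. Node $1$ has none. For $2\le i\le h$ we have $y_j-y_i\le\eta_1+\dots+\eta_{i-1}\le2\eta_{i-1}$. These nodes contribute at most
\begin{align*}
2^qd\sum_{i=2}^hc_i\eta_{i-1}^p\le d/K\le2^qdZ/K.
\end{align*}
The nodes $i>h$, if there are any, contribute at most $2^{q-1}d\cdot2c_{h+1}=2^qdZ/K$. The two bounds add up to $\underline aZ/4$. Hence the sum is at most $-\underline aZ/4$, which proves (\ref{ord}).

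\emph{Step 2: setting (R).} Define the norm
\begin{align*}
|e|_c=\frac1C\max\sum_ic_{\pi(i)}\xi_i^Te_i,
\end{align*}
where the maximum runs over permutations $\pi$ and unit vectors $\xi_i$. It is attained by the ordering and the vectors of Step 1. Since $c_1\ge C/2$, we have $y_1/2\le|e|_c\le y_1$.

The function $U(t)=|e(t)|_c$ is locally Lipschitz. At a time where it is differentiable, a maximizing linear functional of $e$ touches it from below, and so has the same derivative. If $U>0$, then (\ref{QU}), (\ref{ord}) and the triangle inequality for the terms between clusters give
\begin{align}\label{dU}
\dot U\le\delta y_1-\tilde\alpha y_1^p-\tilde\beta y_1^q\le2\delta U-\tilde\alpha U^p-\tilde\beta U^q.
\end{align}

\emph{Step 3: setting (L).} Take $U=\max_l|e^l|_c$, with the norm for $n=1$. In that dimension $\rad=\sig$ and $\xi_i=\pm1$. Differentiate as in Step 2 at a maximizing $l$. The coupling terms are at most $-\tilde\alpha U^p-\tilde\beta U^q$, because $\max_i|e_i^l|\ge U$. The intrinsic terms satisfy $\xi_i\tilde f_i^l\le\delta\|e_i\|_\infty\le2\delta U$. So the last bound in (\ref{dU}) holds again.

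In both settings, Lemma \ref{scalar} gives
\begin{align*}
\dot U\le-\Big(1-\frac{2\delta}{c_\theta\tilde\alpha^\theta\tilde\beta^{1-\theta}}\Big)(\tilde\alpha U^p+\tilde\beta U^q).
\end{align*}
Lemmas \ref{scalar} and \ref{time} now yield global existence and the stated time.
\end{IEEEproof}

\begin{remark}
Weighted sums of sorted states were used for cut-balanced consensus in \cite{HT13}. Our weights $c_j$ decrease very fast, and the resulting gains are far from optimal. When Corollary \ref{sym} or \ref{acy} applies, it is the better tool for design.
\end{remark}

\subsection{Complete synchronization with $m=1$}
For a single cluster, the graph hypothesis of Theorem \ref{rooted} cannot be weakened.

\begin{proposition}
Let $m=n=1$ and $f=0$. If $A$ or $B$ is not rooted, then no gains $\alpha,\beta$ give fixed-time synchronization.
\end{proposition}
\begin{IEEEproof}
Start from $e_1=\dots=e_N=R>0$. The maximum of $e_0,\dots,e_N$ does not increase and their minimum does not decrease, so $0\le e_i\le R$. Choose a matrix that is not rooted. Let $\mathcal S$ be the set of nodes that violate the definition for it, and let $y=\min_{i\in\mathcal S}e_i$. In that matrix the nodes of $\mathcal S$ receive only from $\mathcal S$, so its terms are nonnegative at a minimizing node.

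If the matrix is $A$, then $\dot y\ge-\beta dy^q$ almost everywhere, and $y$ never vanishes. If it is $B$, then $\dot y\ge-\alpha dy^p$ almost everywhere, and the time needed to reach $0$ is unbounded in $R$.
\end{IEEEproof}

One might expect Theorem \ref{rooted} to hold for the original protocol under (\ref{QU}) alone. It does not. Let $\mathcal G_{L,\eta}$ be the following graph. Its nodes are the points of $\mathbb T=(\mathbb Z/L\mathbb Z)^2$ and one more node $\ast$. Each $i\in\mathbb T$ receives from $i+(1,0)$ and $i+(0,1)$ with weight $1$. The nodes $\ast$ and $o=(0,0)$ receive from each other with weight $\eta$. This graph is strongly connected, and at each node the incoming and outgoing weights have the same sum.

\begin{theorem}\label{torus}
For every $p\in(0,1)$ there are $L\ge3$ and $\eta>0$ with the following property. Let $m=1$, let $A$ be the weight matrix of $\mathcal G_{L,\eta}$, and let $\ast$ be the only pinned node. Then $\delta^*=0$ for every $q>1$, every $B$ (in particular $B=A$), and all positive $\alpha,\beta,a_{\ast0},b_{\ast0}$.

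Consequently, for all such gains and every $\delta>0$, some globally Lipschitz $f\in\mathrm{QUAD}(\delta)$ in some dimension gives an unsynchronized equilibrium.
\end{theorem}

\begin{IEEEproof}
Write $\phi=\sig^p$ on $\R$. For $z\in\R^{\mathbb T}$ put
\begin{align*}
G_i(z)=\phi(z_{i+(1,0)}-z_i)+\phi(z_{i+(0,1)}-z_i).
\end{align*}
A \emph{Laplacian} will mean the symmetric matrix of a form $\sum w_{ij}(z_i-z_j)^2$, where the sum runs over all pairs of distinct points of $\mathbb T$ and $w_{ij}\ge0$.

\emph{Step 1: for large $L$, no nonzero Laplacian $Q$ satisfies $z^TQG(z)\le0$ for all $z$.}
Suppose that $Q$ does. The map $G$ commutes with the translations of $\mathbb T$ and with the exchange of its two coordinates. Averaging over the group they generate, we may assume that $Q$ is invariant under them. Then $(Qz)_i=\sum_{h\ne0}w_h(z_i-z_{i+h})$, with $w_h=w_{-h}\ge0$ not all zero.

Put $y(i)=2\pi i/L$. For $k\in\mathbb Z^2$, the matrix $Q$ multiplies the vectors $(\cos k^Ty(i))_i$ and $(\sin k^Ty(i))_i$ by
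\begin{align*}
\hat w(k)=2\sum_hw_h\sin^2\big(k^Ty(h)/2\big).
\end{align*}
We have $\hat w(1,0)=\hat w(0,1)>0$, and we scale $Q$ so that both equal $1$. Since $|\sin(2a+b)|\le2|\sin a|+|\sin b|$, Minkowski's inequality gives $\omega:=\hat w(2,1)\in[0,9]$.

We test the inequality on $z_i=u(y(i))$, where
\begin{align*}
u(y)=\cos y_1+\cos y_2+\sin\chi,\qquad\chi=2y_1+y_2.
\end{align*}
Let
\begin{align*}
g_1=\phi(\partial_1u)=\phi(2\cos\chi-\sin y_1),\qquad g_2=\phi(\partial_2u)=\phi(\cos\chi-\sin y_2).
\end{align*}
As $L\to\infty$, the difference $(L/2\pi)^pG_i(z)-(g_1+g_2)(y(i))$ tends to $0$ uniformly in $i$. By the convergence of Riemann sums,
\begin{align}\label{J}
L^{-2}\Big(\frac L{2\pi}\Big)^pz^TQG(z)=J+o(1),\qquad
J=\big\langle(\cos y_1+\cos y_2+\omega\sin\chi)(g_1+g_2)\big\rangle,
\end{align}
uniformly in $\omega\in[0,9]$. Here $\langle\cdot\rangle$ is the mean over $y\in(\R/2\pi\mathbb Z)^2$.

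Each of the pairs $(y_1,\chi)$ and $(y_2,\chi)$ is uniformly distributed. Five of the six products in $J$ have mean zero:
\begin{itemize}
\item $g_j\sin\chi$, $j=1,2$, changes sign under $\chi\mapsto-\chi$ with $y_j$ fixed;
\item $g_j\cos y_j$, $j=1,2$, changes sign under $y_j\mapsto\pi-y_j$ with $\chi$ fixed;
\item $g_2\cos y_1$ changes sign under $y_1\mapsto y_1+\pi$ with $y_2$ fixed.
\end{itemize}
In the remaining product $g_1\cos y_2$, write $\cos y_2=\cos\chi\cos2y_1+\sin\chi\sin2y_1$. The second summand again contributes zero. Thus $J=\langle I(2\cos\chi)\cos\chi\rangle$, where
\begin{align*}
I(a)=\frac1{2\pi}\int_0^{2\pi}\phi(a-\sin v)\cos2v\,dv
=\frac1\pi\int_0^{\pi/4}\big[\phi_a(\sin v)-\phi_a(\cos v)\big]\cos2v\,dv
\end{align*}
and $\phi_a(b)=\phi(a+b)+\phi(a-b)$. For $a,b>0$ with $b\ne a$,
\begin{align*}
\phi_a'(b)=p\big(|a+b|^{p-1}-|a-b|^{p-1}\big)<0.
\end{align*}
So $I(a)>0$ for $a>0$. Since $I$ is odd, $J$ is positive, and it depends only on $p$. By (\ref{J}), $z^TQG(z)>0$ once $L$ is large, a contradiction. Fix such an $L\ge3$.

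\emph{Step 2: the pinned graph.} Suppose that for a sequence $\eta\to0$ there are parameters with $\delta^*>0$. For each such $\eta$, some $P\in\K$ has $\lambda_p(P)>0$, that is, $z^TPF^p(z)<0$ for all $z\ne0$.

Given $\zeta\in\R^{\mathbb T}$, put $z_\ast=\kappa\zeta_o$ with $\kappa=(\eta/a_{\ast0})^{1/p}$, and put $z_i=\zeta_i+z_\ast$ for $i\in\mathbb T$. Then $F^p_\ast(z)=0$ and $F_i^p(z)=\alpha G_i^\eta(\zeta)$. Here $G^\eta$ is $G$ with $\eta\phi(\zeta_o)$ subtracted from its component $o$. Expanding $P$ in its forms gives
\begin{align}\label{lim}
\sum_{i\in\mathbb T}(v_i\zeta_i+v_i'\zeta_o)G_i^\eta(\zeta)+\zeta^TQG^\eta(\zeta)<0\qquad(\zeta\ne0).
\end{align}
In this formula $Q$ is a Laplacian, $v_i=w_{i0}+w_{i\ast}$ and $v_i'=\kappa w_{i0}$, where $w_{i0}$ and $w_{i\ast}$ are the weights of the forms $z_i$ and $z_i-z_\ast$.

The numbers $v_i$, $v_i'$ and the weights of $Q$ are nonnegative. They are not all zero, because (\ref{lim}) is strict. Normalize their sum to $1$ and pass to a convergent subsequence. In the limit, (\ref{lim}) holds with $G$ in place of $G^\eta$ and with $\le$ in place of $<$.

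Adding a constant to all entries of $\zeta$ changes neither $G(\zeta)$ nor $Q\zeta$. Letting this constant tend to $\pm\infty$, we obtain
\begin{align*}
\sum_i(v_i+v_i')G_i(\zeta)=0\qquad\text{for all }\zeta.
\end{align*}
Choose $\zeta$ depending only on the first coordinate, with successive increments $2,-1,-1,0,\dots,0$. Then $\sum_iG_i(\zeta)=L(2^p-2)\ne0$. Summing the last identity over all translates of $\zeta$ gives $\sum_i(v_i+v_i')=0$, so $v=v'=0$. Step 1 now gives $Q=0$, which contradicts the normalization.

Hence $\delta^*=0$ for every small $\eta$, whatever the other parameters are. The last assertion follows from Theorem \ref{main}.
\end{IEEEproof}

\begin{remark}
The function $f$ and the dimension in Theorem \ref{torus} are chosen after the gains. Some dependence on the gains is unavoidable: for $B=A$, Theorem \ref{rooted} synchronizes any fixed Lipschitz $f$ with large gains. What fails is the choice of gains from the network and the QUAD constant alone. Such a choice is possible for linear coupling \cite{CLL07}, and for undirected clusters by Corollary \ref{sym}.
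\end{remark}

\begin{remark}(Master-slave case)
For $N=1$, with pinning gains $\epsilon_1=\alpha a_{10}$ and $\epsilon_2=\beta b_{10}$, Corollary \ref{acy} gives $\delta^*=c_\theta\epsilon_1^\theta\epsilon_2^{1-\theta}$. For $n=1$ and $\delta\to0$, the bound (\ref{T}) tends to $\tau/(\epsilon_1^\theta\epsilon_2^{1-\theta})$. By Lemma \ref{scalar}, this is the supremum of the settling times for $f=0$. So the constant $\tau$ in (\ref{T}) cannot be lowered.
\end{remark}

\section{Numerical examples}\label{num}
The values in this section come from evaluating the formulas above, without simulation. We take $p=0.5$, $q=2$, and the three-dimensional neural network of \cite{LC15}, for which $\delta=6.1$. Then $\theta=2/3$, $c_\theta^3=27/4$ and $\tau<2.419$.

First consider the five-node network of \cite{LC15}. Its clusters $\{1,2\}$ and $\{3,4,5\}$ are complete graphs with unit weights, nodes $1$ and $3$ are pinned with unit weights, and $B=A$. The blocks between the clusters are
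\begin{align*}
A_{12}=A_{21}^T=\begin{pmatrix}-0.1&0.3&-0.2\\0.1&-0.3&0.2\end{pmatrix}.
\end{align*}
Here $\mu_1=\mu_2=2-\sqrt3$, $E=6$, $\sigma_1<1.264$ and $\sigma_2=0.28$. By Corollary \ref{sym}, it suffices that
\begin{align*}
(0.372\alpha-1.264)^2(0.0566\beta-0.28)>33.63,
\end{align*}
with both expressions in parentheses positive. This holds for $(\alpha,\beta)=(30,12)$ and for $(21,21)$. The criterion of \cite{LC15} requires $\alpha>29.3$ and $\beta>128.5$.

For the gains $(30,130)$ used there, $\hat\Lambda>8.84$ and $c_\theta\hat\Lambda>16.7$, so the settling time is below $0.49$. The bound reported in \cite{LC15} is $7.3956$, and the time observed in its simulation is below $0.18$.

Second, consider a directed chain of any length, pinned at its head, with unit weights and $B=A$. The main theorem of \cite{LC15} does not apply to it. Corollary \ref{acy} gives $\delta^*=(27\alpha^2\beta/4)^{1/3}$. Thus $\alpha=\beta=3.23$ gives fixed-time synchronization for every $f\in\mathrm{QUAD}(6.1)$, while $\alpha=\beta=3.22$ fails for some such $f$.

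\section{Conclusion}\label{con}
We have found the exact dimension-free QUAD threshold for the pinning protocol of \cite{LC15} on directed networks, together with a settling time bound that is logarithmic in the dimension. The answer to the directed problem depends on what is known about the nodes. Rooted graphs and large gains suffice for Lipschitz dynamics, and for QUAD dynamics with radial coupling. With componentwise coupling, the threshold can vanish on a strongly connected graph.

The following questions are not settled here: 1) the behaviour at $\delta=\delta^*$ for general networks; 2) the threshold for one prescribed dimension, which may exceed $\delta^*$; 3) the efficient computation of (\ref{star}); 4) the size of the smallest graph with the property in Theorem \ref{torus}.

\end{document}
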